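\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{THE SINGULARITY AT ZERO OF THE EIGENVALUE DISTRIBUTION OF WEIGHTED MULTIPARTITE RANDOM SPARSE GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\sigma$ be the limiting eigenvalue distribution of a multipartite random graph with bounded mean degree, a connected pattern of parts, and i.i.d.\ nonzero edge weights of finite variance and nonconstant modulus. We study the mass $\cN(\eps)$ that $\sigma$ gives to $0<|\lambda|\le\eps$. We define an explicit exponent $\gamma\in[0,2]$ through the global maximizers of the Karp--Sipser function of the ensemble, and prove that $\cN(\eps)=\eps^{\gamma+o(1)}$ if $\gamma<2$ and $\cN(\eps)\le\eps^{2-o(1)}$ if $\gamma=2$. Suppose that some maximizer is degenerate, and that the modulus of the weights has a finite negative moment and a nonlattice logarithm. Then $\cN(\eps)$ is asymptotic to an explicit multiple of $|\log\eps|^{-2m/(m-1)}$, where $2m$ is the largest order of degeneracy. For the Erd\H os--R\'enyi graph of mean degree $p$ with Gaussian weights, this gives a power law with exponent in $(0,1)$ for every $p\ne e$, and the law $|\log\eps|^{-4}$ at $p=e$.
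\end{abstract}

\section{Introduction}

The centre of the spectrum is one of the places where a sparse random matrix differs most from a Wigner matrix. The limiting eigenvalue distribution has an atom at zero, and the atom can be surrounded by a sharp peak. This paper determines the shape of the peak.

An integral equation for the density of states was obtained in the physics papers \cite{RB,RD,MF}, and the numerical studies \cite{EE,Ev} reported a singularity close to $1/|\lambda|$. The natural comparison is Dyson's chain with random hopping \cite{D}, in which the mass of $[-\eps,\eps]$ is of order $|\log\eps|^{-2}$; see \cite{KV} for a proof for general weights. Biased chains have power laws with continuously varying exponents instead \cite{BCGL}.

In the mathematical literature, the existence of the limiting distribution was proved in \cite{KSV} for weighted Erd\H os--R\'enyi graphs, and by Vengerovsky \cite{V} for weighted multipartite graphs. Bordenave, Lelarge and Salez \cite{BLS1,BLS2} expressed the atom at zero and the matching number of graphs with a Galton--Watson limit through a variational problem, which goes back to Karp and Sipser \cite{KS}. For the unweighted Erd\H os--R\'enyi graph of mean degree $p$, Coste and Salez \cite{CS} showed that the mass of $0<|\lambda|\le\eps$ is $o(\eps)$ if $p<e$ and is not $o(\eps)$ if $p>e$, as predicted in \cite{BG}. We know of no result giving the order of this mass for randomly weighted graphs of bounded mean degree. For dense block matrices the problem was solved by Kr\"uger and Renfrew \cite{KR}, see also \cite{Ko}. There the density behaves like $|\lambda|^{-(\ell-1)/(\ell+1)}$, where the integer $\ell$ is read off from the zero blocks.

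We treat the sparse multipartite ensemble for every connected pattern, all proportions of the parts and every mean degree. Each global maximizer of the Karp--Sipser function carries an exponent, and the exponent of the singularity is a harmonic sum of these. At a degenerate maximizer the power law is replaced by a logarithmic law, whose power is always larger than Dyson's.

We use the resolvent recursion on the imaginary axis, which is also the monomer--dimer recursion, as in \cite{BLS1,BLS2,CS}. The equation for the exponent of one maximizer is of Kesten's type \cite{Ke}. Our main tool is an exact identity (Lemma \ref{l:id}) that acts as a conservation law across the scales of the resolvent. First integrals play a related role in zero-temperature matching problems \cite{W}.

\section{Main results}

Fix $p>0$, positive numbers $\alpha_1,\dots,\alpha_\kappa$ with sum $1$, and a nonzero irreducible symmetric $\kappa\times\kappa$ matrix $\Gamma$ with nonnegative entries. Divide $N$ vertices into parts of sizes $(\alpha_i+o(1))N$. Join two vertices of the parts $i$ and $j$ with probability $p\Gamma_{ij}/N$, independently for all pairs, and give the edges i.i.d.\ real weights distributed as $a$. In \cite{V}, $\Gamma$ is the adjacency matrix of a simple connected graph. The case $\kappa=1$, $\Gamma=1$ is the Erd\H os--R\'enyi graph. We assume throughout that
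\[
w:=a^2>0\ \text{ a.s.},\qquad \E w<\infty .
\]
An atom of $a$ at zero can be absorbed in $p$.

Put $K_{ij}=p\Gamma_{ij}\alpha_j$, so that $\alpha_iK_{ij}=\alpha_jK_{ji}$. Consider the random tree in which a vertex of type $i$ has independent Poisson$(K_{ij})$ numbers of children of the types $j$, and whose edges carry i.i.d.\ copies of $a$. We write $\Prob_i,\E_i$ when the root has type $i$. The graph converges locally to this tree, and we use the following standard consequence (see \cite{BL} and \cite[Section 2]{B}). The weighted adjacency operator of the tree is a.s.\ essentially self-adjoint, and the normalized eigenvalue counting measure of the graph converges weakly in probability to
\[
\sigma=\sum_i\alpha_i\,\E_i\sigma_o ,
\]
where $\sigma_o$ is the spectral measure at the root. We study
\[
\cN(\eps)=\sigma\{\lambda:0<|\lambda|\le\eps\},\qquad
F(\eta)=\int_{\lambda\ne0}\frac{\eta^2}{\lambda^2+\eta^2}\,d\sigma(\lambda).
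\]

If the graph of $\Gamma$ is not bipartite, we pass to its double cover. The types become $(i,\pm)$, with masses $\alpha_i/2$, and $K_{(i,\pm),(j,\mp)}=K_{ij}$, $K_{(i,\pm),(j,\pm)}=0$. This preserves irreducibility and does not change $\sigma$. \emph{From now on the set of types is $I=I_+\sqcup I_-$, and $K_{ij}=0$ when $i$ and $j$ lie on the same side.}

The Karp--Sipser function is
\begin{equation}\label{psi}
\Psi(y)=2\sum_{j\in I_-}\alpha_jy_j(1-\log y_j)+2\sum_{i\in I_+}\alpha_ie^{-(Ky)_i}-1,\qquad y\in[0,\infty)^{I_-}.
\end{equation}
Extend each global maximizer $y$ to a vector $u\in\R^I$ by setting $u_i=e^{-(Ky)_i}$ on $I_+$. Let $\cU$ be the set of these vectors. For $u\in\cU$, let $\rho_u$ be the Perron eigenvalue of the matrix $(u_iK_{ij})$. We call $u$ \emph{degenerate} if $\rho_u=1$. In that case let $v$ be the positive right eigenvector with $\sum_i\alpha_iv_i^2/u_i=1$, and for small $t$ put
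\begin{equation}\label{V}
\xi(y)=2\sum_{j\in I_-}\frac{\alpha_jv_j}{u_j}(y_j-u_j),\qquad
V_u(t)=\max\Psi-\max\{\Psi(y):y\text{ near }u|_{I_-},\ \xi(y)=t\}.
\end{equation}

\begin{lemma}\label{l:max}
The set $\cU$ is finite and nonempty. Every $u\in\cU$ has $\rho_u\le1$ and solves
\begin{equation}\label{KS}
u_i=e^{-(Ku)_i},\qquad i\in I .
\end{equation}
If $u$ is degenerate, then $V_u(t)\sim b_ut^{2m_u}$ as $t\to0$, for some $b_u>0$ and some integer $m_u\ge2$.
\end{lemma}

Let $\varphi(s)=\E w^s\,\E w^{-s}\in[1,\infty]$, and define
\begin{equation}\label{gamma}
s_u=\sup\{s\in[0,1]:\rho_u^2\,\varphi(s)\le1\},\qquad
\gamma=2\Big(\sum_{u\in\cU}\frac1{s_u}\Big)^{-1},
\end{equation}
with $\gamma=0$ if some $s_u$ vanishes.

\begin{theorem}\label{t:1}
Suppose that $|a|$ is not a.s.\ constant, or that no maximizer is degenerate. Then $F(\eta)=\eta^{\gamma+o(1)}$ as $\eta\to0$. If $\gamma<2$, then
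\[
\lim_{\eps\to0}\frac{\log\cN(\eps)}{\log\eps}=\gamma .
\]
If $\gamma=2$, then $\cN(\eps)\le\eps^{2-o(1)}$. Moreover, if $|\cU|\ge2$ and $\rho_u^2\varphi(1)<1$ for all $u\in\cU$, then $\cN(\eps)\asymp\eps^{2/|\cU|}$.
\end{theorem}

Put $\beta_m=\int_\R(1+t^{2m})^{-1/2}dt$.

\begin{theorem}\label{t:2}
Suppose that some maximizer is degenerate, that $\E|a|^{-s}<\infty$ for some $s>0$, and that $\log|a|$ is not concentrated on an arithmetic progression. Let $\tau^2=\operatorname{Var}\log|a|$, and let $m$ be the largest of the numbers $m_u$. Then
\[
\cN(\eps)\sim\Bigg(\frac{\tau\beta_m}{\sqrt2\,|\log\eps|}\sum_{u:\,m_u=m}b_u^{-1/(2m)}\Bigg)^{2m/(m-1)},\qquad\eps\to0 .
\]
\end{theorem}

\begin{corollary}\label{c:1}
Consider the Erd\H os--R\'enyi graph of mean degree $p$ with standard Gaussian weights. Let $x$ be the smallest solution of $x=\exp(-pe^{-px})$, and let $y=e^{-px}$. For $p\ne e$ we have $\cN(\eps)=\eps^{\gamma+o(1)}$, where $0<\gamma<1$ and
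\[
\gamma=\frac2\pi\arccos(p^2xy)\quad(p<e),\qquad \gamma=\frac1\pi\arccos(p^2xy)\quad(p>e).
\]
For $p=e$ we have
\[
\cN(\eps)\sim\frac{3\pi^4\beta_2^4}{32\,e}\;\frac1{|\log\eps|^4}.
\]
\end{corollary}

Section \ref{s:ex} shows that every value of $|\cU|$ occurs. Thus the exponents of \cite{KR} reappear for suitable unweighted sparse graphs, and (\ref{gamma}) describes how random weights deform them. We do not treat constant $|a|$ with a degenerate maximizer, and we do not determine the order of $\cN$ when $\gamma=2$.

\section{Proof of Theorem \ref{t:1}}

Let $0<\eta<1$ and $L=\log(1/\eta)$. Put $\omega_i=\pm1$ for $i\in I_\pm$. Vectors carry the maximum norm, and $w,w'$ are independent copies of $a^2$. Positive constants $c,C$ may depend on the ensemble and on the auxiliary parameters, but not on $\eta$. Constants $C_0$ are also independent of the parameter $\delta$ used below.

\subsection{The maximizers}

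We first prove Lemma \ref{l:max}. With $x_i=e^{-(Ky)_i}$ we have
\begin{equation}\label{grad}
\partial_j\Psi=-2\alpha_j\big(\log y_j+(Kx)_j\big).
\end{equation}
This is positive for small $y_j$ and negative for $y_j\ge1$. So the maximum is attained, only at interior points, and the critical points of $\Psi$ correspond exactly to the solutions of (\ref{KS}).

Let $u\in\cU$ and $B=(u_iK_{ij})$. The Hessian of $\Psi$ at $u$ has entries $-2(\alpha_j/u_j)(1-B^2)_{jl}$. The restriction of $B^2$ to $I_-$ is irreducible and self-adjoint for the weights $\alpha_j/u_j$, with simple top eigenvalue $\rho_u^2$. Hence $\rho_u\le1$, and $u$ is isolated in $\cU$ if $\rho_u<1$.

If $\rho_u=1$, the kernel of the Hessian is spanned by $v|_{I_-}$. Each side contributes $1/2$ to $\sum_i\alpha_iv_i^2/u_i=\sum_{i,j}\alpha_iK_{ij}v_iv_j$, so $\xi(u+tv)=t$. Near $u$, the function $\Psi$ is uniformly strictly concave on the hyperplanes $\xi=t$. By the implicit function theorem its maximizer $y(t)$ on such a hyperplane is analytic in $t$, with $y'(0)=v|_{I_-}$. Thus $V_u\ge0$ is analytic and $V_u(0)=V_u''(0)=0$.

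If $V_u\not\equiv0$, then $u$ is isolated and $V_u$ has the stated form. Otherwise a curve of maximizers passes through $u$, and all the $y_j$ increase strictly along it. The nonisolated maximizers therefore form a compact set on which no coordinate $y_j$ attains a maximum. This set is empty, and the lemma follows.\hfill$\blacksquare$

\subsection{Marked trees and the conservation law}

The measure $\sigma_o$ is symmetric. By the Schur complement formula, $g=\int\eta(\lambda^2+\eta^2)^{-1}d\sigma_o$ satisfies
\begin{equation}\label{rec}
g=\Big(\eta+\sum_kw_kg_k\Big)^{-1}.
\end{equation}
Here $k$ runs over the children of the root, $w_k$ is the squared weight of the edge to $k$, and $g_k$ is the same quantity for the subtree of $k$. We have
\begin{equation}\label{mono}
\eta\sum_i\alpha_i\E_ig=\sigma(\{0\})+F(\eta),\qquad \lim_{\eta\to0}F(\eta)=0 .
\end{equation}

A \emph{marking} gives each vertex a value $\chi\in\{0,1\}$, possibly using extra randomness. We require that, given the types of the children of the root and the $w_k$, the pairs $(g_k,\chi_k)$ are independent, and that for a child of type $j$ the pair has the $\Prob_j$-law of $(g,\chi)$. A vertex is marked if $\chi=1$. Put
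\[
U_i=\Prob_i(\chi=1),\qquad \nu=\sum_k\chi_k,\qquad Y=\eta+\sum_{\chi_k=0}w_kg_k,\qquad Z=\sum_{\chi_k=1}w_kg_k .
\]
Then $g=1/(Y+Z)$. By Poisson thinning, $Y$ is independent of $(Z,\nu)$ and $\Prob_i(\nu=0)=e^{-(KU)_i}$. Define
\[
\cF(U)=\sum_i\alpha_i\big(2e^{-(KU)_i}+U_i(KU)_i\big)-1 .
\]
With $t_j=(KU)_j$, the symmetry of $\alpha_iK_{ij}$ gives
\begin{equation}\label{FPsi}
\cF(U)-\Psi(U|_{I_-})=2\sum_{j\in I_-}\alpha_j\big(e^{-t_j}+U_jt_j-U_j(1-\log U_j)\big).
\end{equation}
Each summand vanishes to second order at $t_j=-\log U_j$. In particular, $\cU$ is the set of those solutions of (\ref{KS}) for which $\cF$ is largest.

Under $\E_{ij}$, let $(g,\chi)$, $(g',\chi')$ and $w$ be independent, the two pairs having the laws of the types $i$ and $j$. Put $D=wgg'/(1+wgg')$.

\begin{lemma}[Conservation law]\label{l:id}
For every marking,
\begin{equation}\label{id}
\sigma(\{0\})+F(\eta)=\cF(U)+2\sum_i\alpha_i\E_i[Yg;\nu\ge1]
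-\sum_{i,j}\alpha_iK_{ij}\E_{ij}\big[(1-D)\chi\chi'+D(1-\chi)(1-\chi')\big].
\end{equation}
\end{lemma}

\begin{proof}
Adding a child with data $(w,g')$ to the root changes $g$ into $g^*=(g^{-1}+wg')^{-1}$, and $wg'g^*=D$. The Mecke formula for Poisson processes therefore gives
\[
\sum_jK_{ij}\E_{ij}D=1-\eta\E_ig,\qquad
\sum_jK_{ij}\E_{ij}[D\chi']=\E_i[Zg]=1-e^{-(KU)_i}-\E_i[Yg;\nu\ge1].
\]
Now write
\[
D=D\chi+D\chi'-\chi\chi'+(1-D)\chi\chi'+D(1-\chi)(1-\chi')
\]
and apply $\sum_{i,j}\alpha_iK_{ij}\E_{ij}$. The first two terms on the right contribute equally, by symmetry. With (\ref{mono}) this gives (\ref{id}).
\end{proof}

We use two kinds of markings. The first comes from a solution $u$ of (\ref{KS}). Let a vertex of type $i$ have independent Poisson numbers of marked and unmarked children of type $j$, with means $K_{ij}u_j$ and $K_{ij}(1-u_j)$. Condition these numbers on $\nu=0$ if the vertex is marked, and on $\nu\ge1$ if it is not. Mark the root with probability $u_i=e^{-(Ku)_i}$. Averaging over the mark of the root removes the conditioning. So, by induction on the depth, forgetting the marks gives the original tree. We call this the \emph{$u$-marking}. It satisfies $U=u$ and $\chi=1_{\{\nu=0\}}$.

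For the $u$-marking, the Mecke formula gives
\[
\sum_jK_{ij}\E_{ij}[(1-D)\chi\chi']=\E_i[Yg;\nu=1],\qquad
\sum_jK_{ij}\E_{ij}[D(1-\chi)(1-\chi')]=\E_i[(Y-\eta)g;\nu\ge1].
\]
Thus (\ref{id}) becomes
\begin{equation}\label{flux}
\sigma(\{0\})-\cF(u)+F(\eta)=\sum_i\alpha_i\Big(\E_i[\eta g;\nu\ge1]+\E_i\Big[\frac Y{Y+Z};\nu\ge2\Big]\Big).
\end{equation}
The right side is nonnegative, so $\sigma(\{0\})\ge\max\Psi$.

\subsection{The profile}

The second kind of marking is the \emph{threshold marking} at a level $x\in\R$. At a vertex of type $i$ put $\hat g=e^{-\omega_ix}g$ and $\chi=1_{\{\hat g>1\}}$. With $\hat Y=e^{\omega_ix}Y$ and $\hat Z=e^{\omega_ix}Z$ we have
\begin{equation}\label{hat}
\hat g=\frac1{\hat Y+\hat Z},\qquad \hat Y=e^{\omega_ix-L}+\sum_{\hat g_k\le1}w_k\hat g_k,\qquad \hat Z=\sum_{\hat g_k>1}w_k\hat g_k .
\end{equation}
The quantities $Yg$ and $D$ are unchanged by this rescaling. We call the vector $U(x)$ with coordinates $U_i(x)=\Prob_i(g>e^{\omega_ix})$ the \emph{profile}. Each coordinate is monotone in $x$.

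The first assertion of the next lemma is a multitype form of the formula of \cite{BLS1,BLS2}.

\begin{lemma}\label{l:prof}
We have $\sigma(\{0\})=\max\Psi$. For every $\delta>0$, the Lebesgue measure of the set $\{x\in[-L,L]:\operatorname{dist}(U(x),\cU)\ge\delta\}$ stays bounded as $\eta\to0$.
\end{lemma}

\begin{proof}
Let $\eta_n\to0$, and let $S_n\subset[-L_n,L_n]$ be sets of measure $|S_n|\to\infty$. Put $R_n=|S_n|^{1/2}$. By monotonicity, $\int|U(x+R_n)-U(x-R_n)|\,dx\le2R_n|I|$. So there are $x_n\in S_n$ such that $L_n-|x_n|\ge R_n$ and the oscillation of $U$ on $[x_n-R_n,x_n+R_n]$ tends to zero. Along a subsequence, $U(x_n)\to u$.

Use the threshold marking at $x_n$. Then $|\log\hat g|\to\infty$ in probability, for all types. By (\ref{hat}), in probability $\hat Y\to0$, and $\hat Z\to\infty$ on $\{\nu\ge1\}$. Hence $\chi=1_{\{\nu=0\}}$ with probability tending to one, and $u$ solves (\ref{KS}). The bounded random variables in the last two sums of (\ref{id}) tend to zero in probability. Therefore $\sigma(\{0\})=\cF(u)$. Since $\sigma(\{0\})\ge\max\Psi$, we have equality, and $u\in\cU$. As the sets $S_n$ were arbitrary, both assertions follow.
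\end{proof}

In particular, \emph{for every $u\in\cU$ the left side of (\ref{flux}) equals $F(\eta)$}.

\subsection{The two scales of a maximizer}

Fix $u\in\cU$, write $\rho=\rho_u$, and use the $u$-marking. A marked child of type $j$ has $g_k=1/Y_k$, where $Y_k$ has the $\Prob_j$-law of $Y$. For $0<\delta<1/2$ define
\[
r_\pm=\inf\{r:\Prob_i(Y>r)\le\delta\text{ for all }i\in I_\pm\}.
\]
Since $\eta\le Y\le\eta+\sum_kw_k/\eta$, we have $\eta\le r_\pm\le C/\eta$. Also $\Prob_i(Y>r_\pm)\le\delta$ for all $i\in I_\pm$, and $\Prob_i(Y\ge r_\pm)\ge\delta$ for some $i\in I_\pm$. Put
\[
M_{il}=\sum_jK_{ij}u_jK_{jl}u_l ,
\]
and choose $f\in(0,1]^I$ with $Mf=\rho^2f$.

\begin{lemma}[Upper bound]\label{l:up}
Let $0<s\le1$ and $\rho^2\varphi(s)<1$. If $\delta$ is small enough, then
\begin{equation}\label{mom}
\E_iY^s\le Cr_\pm^s,\qquad \E_j[Z^{-s};\nu\ge1]\le Cr_\pm^s\qquad(i\in I_\pm,\ j\in I_\mp),
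\end{equation}
and $F(\eta)\le C(r_+r_-)^s$.
\end{lemma}

\begin{proof}
The number $A=\max_{i\in I_+}\E_iY^s/f_i$ is finite because $\E w<\infty$. For $j\in I_-$,
\[
\E_j[Z^{-s};\nu=1]=u_j\,\E w^{-s}\sum_lK_{jl}u_l\,\E_lY^s .
\]
Choose $R$ with $\Prob(w<1/R)\le\delta$. We have $1/Z\le Y_k/w_k$ for every marked child $k$. Summing over pairs of marked children,
\[
Z^{-s}1_{\{\nu\ge2\}}\le(Rr_+)^s+\sum_{k\ne k'}(Y_k/w_k)^s\,1_{\{Y_{k'}/w_{k'}>Rr_+\}} .
\]
Each indicator on the right has probability at most $2\delta$, so $\E_j[Z^{-s};\nu\ge2]\le(Rr_+)^s+C_0\delta A$. By subadditivity of $t\mapsto t^s$ and the bound $g\le1/Z$,
\[
\E_iY^s\le\eta^s+\E w^s\sum_jK_{ij}\E_j[Z^{-s};\nu\ge1].
\]
Hence $A\le(\rho^2\varphi(s)+C_0\delta)A+Cr_+^s$. For small $\delta$ this proves (\ref{mom}) with the upper signs. The lower signs are symmetric. Finally $\eta g\le Y/(Y+Z)\le(Y/Z)^s$, and $Y$ is independent of $(Z,\nu)$. So (\ref{flux}) gives the bound on $F$.
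\end{proof}

\begin{lemma}[Lower bound]\label{l:low}
(a) For every $\delta$ we have $F(\eta)\ge c\min(1,r_+r_-)$. In particular $r_+r_-\to0$ as $\eta\to0$.

(b) Let $0<s\le1$ and $\rho^2\varphi(s)>1$. If $\delta$ is small enough, then $F(\eta)\ge c(r_+r_-)^s$ for small $\eta$.
\end{lemma}

\begin{proof}
(a) Suppose that $\Prob_l(Y\ge cr_+)\ge c$ for a type $l\in I_+$; there is at least one such type. Let $K_{jl}>0$. With probability at least $c$, a root of type $j$ has exactly two children, both marked and of type $l$, with $w_k\le C$ and $Y_k\ge cr_+$. Then $Z\le C/r_+$, and $g=1/(\eta+Z)\ge cr_+$ because $\eta\le C/r_+$. Such a root is unmarked. So $\Prob_i(Y\ge cr_+)\ge c$ whenever $K_{ij}>0$, with a smaller $c$. By irreducibility and the symmetry between the sides,
\[
\Prob_i(Y\ge cr_\pm)\ge c,\qquad\Prob_j(\nu\ge2,\ Z\le C/r_\pm)\ge c\qquad(i\in I_\pm,\ j\in I_\mp).
\]
By (\ref{flux}) and independence,
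\begin{equation}\label{star}
F(\eta)\ge c\,\Prob_i(Y\ge t)\min(1,tr_-),\qquad i\in I_+,\ t>0 .
\end{equation}
Taking $t=cr_+$ proves (a).

(b) Let $\zeta=w/w'$ if $w,w'\in[1/R,R]$, and $\zeta=0$ otherwise. Fix $R>2$ so large that $\rho^2\E\zeta^s>1$. Let $\Pi_n$ be a product of $n$ independent copies of $\zeta$. There are $n$ and $Q\ge4$ with
\[
\rho^{2n}\,\Prob(\Pi_n\ge Q)\ge4Q^{-s}.
\]
Indeed, otherwise integration of the tail of $\Pi_n\le R^{2n}$ would give $(\rho^2\E\zeta^s)^n\le4+8n\log R$ for all $n$. Take $\delta$ so small that $(1+\delta)^n\le2$ and $(1-\delta)^{2n}\ge1/2$.

Let the root have type $i\in I_+$, and let $t\le\delta/(2Rr_-)$. Consider a child, joined to the root with squared weight $w$, whose own $Y$ is at most $r_-$ and which has exactly one marked child, with data $(w',Y')$. It contributes at least $w/(r_-+w'/Y')$ to the $Y$ of the root. This is at least $t$ if $w,w'\in[1/R,R]$ and $Y'\ge(1+\delta)tw'/w$. The number of such children is Poisson, so
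\[
\Prob_i(Y\ge t)\ge1-\exp\Big\{-(1-\delta)\sum_lM_{il}\,\Prob_l\big(\zeta Y\ge(1+\delta)t\big)\Big\},
\]
with $\zeta$ independent of $Y$. Define the nonincreasing function
\[
\psi(t)=\min\Big(\delta,\ \min_{i\in I_+}\Prob_i(Y\ge t)/f_i\Big),\qquad\psi(\infty)=0 .
\]
Using $\rho\le1$ and $1-e^{-z}\ge(1-\delta)z$ for $0\le z\le\delta$, we get
\[
\psi(t)\ge(1-\delta)^2\rho^2\,\E\psi\big((1+\delta)t/\zeta\big).
\]
For $t\le c/r_-$ this can be iterated $n$ times, which gives
\[
\psi(t)\ge2Q^{-s}\psi(2t/Q)\ge(Q/2)^{-s}\psi(2t/Q).
\]
Apply the last inequality repeatedly, starting from $t=c/r_-$, until the argument falls below $cr_+$, where $\psi\ge c$. We obtain $\psi(c/r_-)\ge c(r_+r_-)^s$. Now use (\ref{star}).
\end{proof}

\subsection{Plateaus and the end of the proof}

For small $\eta$ define the \emph{plateau} of $u$ by
\[
J_u=[\log r_-,-\log r_+]\subset[-L,L].
\]
Its length $|J_u|=-\log(r_+r_-)$ tends to infinity, by Lemma \ref{l:low}(a).

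\begin{lemma}\label{l:plat}
(a) If $x\in J_u$ is at distance at least $C$ from the ends of $J_u$, then $|U(x)-u|\le C_0\delta$.

(b) If $\rho_u^2\varphi(s)<1$ for some $s\in(0,1]$ and $\delta$ is small enough, then $|U(x)-u|\ge c$ for all $x\notin J_u$ and all small $\eta$.
\end{lemma}

\begin{proof}
In terms of the $u$-marking,
\begin{equation}\label{dev}
U_i(x)-u_i=\Prob_i(\nu\ge1,\ g>e^{\omega_ix})-u_i\,\Prob_i(Y\ge e^{-\omega_ix}).
\end{equation}
Let $R>1$ satisfy $\Prob(w<1/R)\le\delta$, and let $x\in J_u$ be at distance at least $\log R$ from the ends. Then the second probability is at most $\delta$. The first event requires a marked child with $Y_k/w_k>e^{\omega_ix}$, so its probability is at most $2\delta\sum_jK_{ij}$. This proves (a).

If $x>-\log r_+$, the second probability in (\ref{dev}) is at least $\delta$ for some $i\in I_+$. By (\ref{mom}) the first is at most $C(r_+r_-)^s$, which tends to zero. The case $x<\log r_-$ is symmetric.
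\end{proof}

If some $s_u=0$, Lemma \ref{l:low}(b) and $r_\pm\ge\eta$ give $F(\eta)\ge c\eta^{2s}$ for every $s\in(0,1]$. Thus $F(\eta)=\eta^{o(1)}$.

Now let all $s_u$ be positive. Unless $w$ is constant, $\varphi(s)=\E\cosh(s\log(w/w'))$ is strictly increasing where it is finite. So under the hypothesis of the theorem, Lemma \ref{l:up} applies to any $s_u'\in(0,s_u)$. Choose also $s_u''\in(s_u,1]$ if $s_u<1$, and put $s_u''=1$ otherwise. Fix $\delta$ small enough for all these choices. Lemmas \ref{l:up} and \ref{l:low} give
\begin{equation}\label{len}
\frac1{s_u''}\log\frac1{F(\eta)}-C\le|J_u|\le\frac1{s_u'}\log\frac1{F(\eta)}+C .
\end{equation}
By Lemma \ref{l:plat}(a), for small $\delta$ distinct plateaus overlap in sets of bounded length. By Lemmas \ref{l:plat}(b) and \ref{l:prof}, they cover $[-L,L]$ up to a set of bounded measure. Hence
\begin{equation}\label{sum}
\sum_{u\in\cU}|J_u|=2L+O(1).
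\end{equation}
Summing (\ref{len}) and letting $s_u',s_u''\to s_u$ gives $F(\eta)=\eta^{\gamma+o(1)}$. If $\rho_u^2\varphi(1)<1$ for all $u$, we can take $s_u'=s_u''=1$, and then $F(\eta)\asymp\eta^{2/|\cU|}$.

Splitting the integral defining $F$ at $|\lambda|=\eps$ shows that, for all $\eta,\eps>0$,
\begin{equation}\label{taub}
F(\eta)-2(\eta/\eps)^2F(\eps)\le\cN(\eps)\le\big(1+(\eps/\eta)^2\big)F(\eta).
\end{equation}
The upper bounds on $\cN$ follow with $\eta=\eps$. For $\gamma<2$, the lower bound follows with $\eta=\eps^{1+t}$ and $t>0$ arbitrarily small. For the last assertion of the theorem take $\eta=c\eps$ with $c$ small. Theorem \ref{t:1} is proved.\hfill$\blacksquare$

\section{Proof of Theorem \ref{t:2}}

Multiplying $a$ by a constant does not affect the statement, so we assume that $\E\log w=0$. Then $\E\log^2w=4\tau^2$. Fix a degenerate $u\in\cU$. We show that, near $u$, the profile moves like a particle of energy $F(\eta)$ in the potential $-V_u$.

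\subsection{The profile near a degenerate maximizer}

Let $\mu_i$ be the $\Prob_i$-law of $X=\omega_i\log g$. Thus $U_i(x)=\mu_i(x,\infty)$ on $I_+$, and $U_i(x)=\mu_i(-\infty,x)$ on $I_-$. Put
\[
H(x)=\sum_i\mu_i[x-1,x+1],\qquad h(x)=\frac{H(x)}{2\sum_iv_i}.
\]

\begin{lemma}\label{l:har}
(a) For every $R$ there are $c,R'>0$ such that $H(x)\ge cH(y)$ whenever $|x-y|\le R$ and $|x|\le L-R'$.

(b) For every integer $n\ge1$ we have $\liminf_{\eta\to0}H(\pm(L-\log n))>0$.
\end{lemma}

\begin{proof}
(a) If a vertex of type $i$ has a single child, with data $(w,X')$, then
\[
X=X'-\omega_i\log w-\omega_i\log\big(1+e^{\omega_iX'-L}/w\big).
\]
The support of $\log(w/w')$ is symmetric and, by the nonlattice assumption, generates a dense subgroup of $\R$. Fix $t\in\R$. With positive probability, the tree therefore begins with a path of vertices having one child each, of a fixed even length and ending at type $i$, whose weights lie in a fixed compact subset of $(0,\infty)$, and along which the terms $\mp\log w$ sum to within $1/4$ of $t$.

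Suppose that the value of $X$ at the end of this path is within $1/4$ of $x-t$. For large $R'$ the remaining logarithms then sum to less than $1/4$. Thus $\mu_i[x-1,x+1]\ge c\,\mu_i[x-t-\frac14,x-t+\frac14]$. Finitely many values of $t$ suffice to cover $[y-1,y+1]$.

(b) If the tree is a path with $2n-2$ edges of equal modulus, rooted at an end, then $\eta g\to\sigma_o(\{0\})=1/n$. This limit depends continuously on the moduli, and nearly equal moduli have positive probability. Take the root in $I_+$ or in $I_-$.
\end{proof}

Call a sequence of pairs $(\eta,x)$ \emph{deep} if $\eta\to0$, $x\in[-L,L]$ and $U(x)\to u$. Define
\[
P_\delta=P_\delta(u)=\{x\in[-L,L]:|U(x)-u|<\delta\}.
\]
By monotonicity this is an interval. A limit relation that holds along all deep sequences holds with any prescribed accuracy uniformly on $P_\delta$, once $\delta$ and $\eta$ are small enough.

\begin{lemma}[Flatness]\label{l:flat}
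Along a deep sequence the following hold.

(a) We have $L-|x|\to\infty$ and $0<h(x)\to0$. The measure $\mu_i(x+\cdot)/h(x)$ converges vaguely to $v_i$ times Lebesgue measure.

(b) For every $s>0$, eventually $H(x+y)\le Ce^{s|y|}h(x)$ for all $y\in\R$.

\noindent Moreover, for each small $\delta$ and all small $\eta$, we have $H\ge c$ at the points of $P_\delta$ within distance $1$ of its ends.
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{l:plat}(a) with $\delta\to0$ slowly. This gives intervals $J\subset[-L,L]$ with $|J|\to\infty$ on which $U\to u$ uniformly. By monotonicity we may enlarge $J$ to contain $x$. The $\mu_i$-mass of the interior of $J$ tends to zero. So by Lemma \ref{l:har}(b), the distance from $J$ to $\pm L$ tends to infinity.

Lemma \ref{l:har}(a) now gives $H(x)\to0$, and $H(x+y)\le CH(x)$ for bounded $y$. Repeated use of it, starting from Lemma \ref{l:har}(b), gives $H(x)>0$. Hence $U(x+y)\to u$ for each fixed $y$, and the measures $\mu_i(x+\cdot)/h(x)$ are locally bounded. Let $\bar\mu_i$ be their vague limits along a subsequence.

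Let the root have type $i$. Its children with $\hat g_k>e^{-R}$ form a Poisson process, which is empty with probability $u_i+o(1)$. The other children are independent of these. Together with $e^{\omega_ix-L}$, they contribute to $1/\hat g$ a variable of mean at most $Ce^{-R}+o(1)$. Keep only the event that exactly one child has $\hat g_k>e^{-R}$, pass to the limit, and then let $R\to\infty$. For every continuous $\phi\ge0$ of compact support we obtain
\[
\int\phi\,d\bar\mu_i\ge\sum_ju_iK_{ij}\int\E\phi(y-\omega_i\log w)\,\bar\mu_j(dy).
\]
Thus the continuous nonnegative functions $G_i(t)=v_i^{-1}\int\phi(y-t)\,\bar\mu_i(dy)$ satisfy
\[
G_i(t)\ge\sum_jq_{ij}\,\E G_j(t+\omega_i\log w),\qquad q_{ij}=u_iK_{ij}v_j/v_i .
\]
The matrix $q$ is stochastic and irreducible. Consider the Markov chain $(i,t)\to(j,t+\omega_i\log w)$ at its successive returns to a type $i$. The second coordinate is a symmetric random walk of finite variance. A return in two steps has positive probability, so the steps generate a dense subgroup of $\R$. By the Chung--Fuchs theorem the walk is recurrent, and it visits every open interval infinitely often.

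Along this walk $G_i$ is a nonnegative supermartingale, and so it converges. Therefore $G_i$ is constant. The constants are superharmonic for $q$, hence equal. It follows that $\bar\mu_i$ is $v_i$ times a common multiple of Lebesgue measure. By the definition of $h$, the multiple is $1$.

(b) By (a), for small $\delta$ and $\eta$ the interval $P_\delta$ does not reach $\pm L$, and
\begin{equation}\label{slow}
e^{-s}\le H(z')/H(z)\le e^s\qquad(z\in P_\delta,\ |z'-z|\le1).
\end{equation}
The set $P_{\delta/2}$ is nonempty, and $P_\delta\setminus P_{\delta/2}$ has bounded length by Lemma \ref{l:prof}. So $U$ changes by at least $\delta/2$ on an interval of bounded length that runs from $P_{\delta/2}$ to just beyond a given end of $P_\delta$. With (\ref{slow}), this shows that $H\ge c$ near each end, which is the last assertion of the lemma.

For $x+y\in P_\delta$, (b) follows by iterating (\ref{slow}). For other $y$, we use $H\le|I|$ and compare with the end of $P_\delta$ that lies between $x$ and $x+y$.
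\end{proof}

\subsection{The energy relation}

Write $\xi(x)=\xi(U(x)|_{I_-})$, with $\xi$ as in (\ref{V}). This function is nondecreasing in $x$.

\begin{lemma}\label{l:en}
Along a deep sequence, with $h=h(x)$,
\begin{equation}\label{en}
\xi(x+1)-\xi(x)=(1+o(1))h,\qquad F(\eta)+V_u(\xi(x))=(2\tau^2+o(1))h^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first relation follows from Lemma \ref{l:flat}(a) and $\sum_{j\in I_-}\alpha_jv_j^2/u_j=1/2$. For the second, we evaluate each term of (\ref{id}) for the threshold marking at $x$.

Fix $s\in(0,1]$ with $\E w^{-s}<\infty$. For a root of type $i$, the values $\log\hat g_k$ form a Poisson process with some intensity $\Lambda_i$. By Lemma \ref{l:flat}, $\Lambda_i/h$ converges vaguely to $(Kv)_i=v_i/u_i$ times Lebesgue measure, and
\begin{equation}\label{tail}
\int_{|y|\ge R}e^{-s|y|}\Lambda_i(dy)\le Che^{-sR/2}\quad(R\ge0),\qquad e^{-s(L-|x|)}\le Ch^2 .
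\end{equation}
The second bound uses $H(\pm L)\ge c$ and Lemma \ref{l:flat}(b) with $s/2$. In this proof $C$ does not depend on $R$.

Call a child \emph{far} if $|\log\hat g_k|>R$, and \emph{near} otherwise. Let $\hat Y_{\rm far}$ be the part of $\hat Y$ that comes from far children and from $e^{\omega_ix-L}$. By (\ref{tail}) and subadditivity,
\begin{equation}\label{far}
\E_i\hat Y^s+\E_i[\hat Z^{-s};\nu\ge1]\le Ch,\qquad
\E_i\hat Y_{\rm far}^s+\E_i\!\!\sum_{k\text{ far, marked}}\!\!(w_k\hat g_k)^{-s}\le Che^{-sR/2}+o(h).
\end{equation}
Define
\[
\Theta(t)=\int_0^\infty\!\!\int_0^\infty\frac{dy\,dy'}{1+e^{t+y+y'}} .
\]
Since $\Theta''(t)=1/(1+e^t)$, we have $\Theta(t)+\Theta(-t)=2\Theta(0)+t^2/2$.

\emph{The last sum in (\ref{id}).} Put $y=|\log\hat g|$ and $y'=|\log\hat g'|$. The integrand is $(1+we^{y+y'})^{-1}$ if $\chi=\chi'=1$, and $(1+w^{-1}e^{y+y'})^{-1}$ if $\chi=\chi'=0$. These are at most $w^{\mp s}e^{-s(y+y')}$, so Lemma \ref{l:flat} allows us to pass to the limit. Since $\sum_{i,j}\alpha_iK_{ij}v_iv_j=1$, the sum equals
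\begin{equation}\label{edge}
h^2\big(\E\Theta(\log w)+\E\Theta(-\log w)+o(1)\big)=h^2\big(2\Theta(0)+2\tau^2+o(1)\big).
\end{equation}

\emph{The middle sum.} We have $Yg=\hat Y/(\hat Y+\hat Z)$. Removing $\hat Y_{\rm far}$ from $\hat Y$ changes this by at most $(\hat Y_{\rm far}/\hat Z)^s$. If there is a far marked child $k$, then $Yg\le\hat Y^s(w_k\hat g_k)^{-s}$. By (\ref{far}) and independence, these two effects contribute at most $Ch^2e^{-sR/2}+o(h^2)$.

There is no far marked child with probability $u_i+o(1)$, independently of the near children. A nonzero contribution then needs a near marked child and a near unmarked child. For fixed $R$, the probability of three or more near children is $O(h^3)$. Letting $R\to\infty$ after the limit along the sequence, we get
\[
\E_i[Yg;\nu\ge1]=h^2\Big(u_i(v_i/u_i)^2\,\E\Theta\big(\log(w/w')\big)+o(1)\Big).
\]
The variable $\log(w/w')$ is symmetric with variance $8\tau^2$. Hence
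\begin{equation}\label{vert}
2\sum_i\alpha_i\E_i[Yg;\nu\ge1]=h^2\big(2\Theta(0)+4\tau^2+o(1)\big).
\end{equation}

\emph{The term $\cF(U)$.} By (\ref{hat}),
\[
U_i-e^{-(KU)_i}=\Prob_i(\nu\ge1,\ \hat Y+\hat Z<1)-\Prob_i(\nu=0,\ \hat Y\ge1).
\]
By (\ref{far}), configurations with no near child contribute at most $Che^{-sR/2}+o(h)$ to these probabilities. The same holds for configurations with a far marked child. Two or more near children have probability $O(h^2)$. In the remaining case there is exactly one near child, and $\hat Y_{\rm far}\to0$ in probability, independently of that child. Therefore
\[
U_i-e^{-(KU)_i}=hv_i\int_0^\infty\big(\Prob(we^y<1)-\Prob(we^{-y}\ge1)\big)dy+o(h)=-hv_i\,\E\log w+o(h)=o(h).
\]
By (\ref{FPsi}), $\cF(U)=\Psi(U|_{I_-})+o(h^2)$. By (\ref{grad}), $\nabla\Psi(U|_{I_-})=o(h)$. Uniform strict concavity on the hyperplanes $\xi=\text{const}$ then gives
\[
\cF(U)=\max\Psi-V_u(\xi(x))+o(h^2).
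\]
Insert this, (\ref{edge}) and (\ref{vert}) into (\ref{id}), and recall that $\sigma(\{0\})=\max\Psi$.
\end{proof}

\subsection{The length of a degenerate plateau}

Write $F=F(\eta)$, which is positive by Lemma \ref{l:low}(a). Put
\[
W(t)=F+b_ut^{2m_u},\qquad T(t)=\sqrt2\,\tau\int_0^tW(t')^{-1/2}\,dt' .
\]
Along a deep sequence, (\ref{en}) gives
\[
\xi(x+1)-\xi(x)\sim\frac{W(\xi(x))^{1/2}}{\sqrt2\,\tau}=o\big(W(\xi(x))^{1/(2m_u)}\big),
\]
because $m_u\ge2$. The function $W^{1/(2m_u)}$ is Lipschitz, uniformly in $F$. So $W=(1+o(1))W(\xi(x))$ between $\xi(x)$ and $\xi(x+1)$, and
\[
T(\xi(x+1))-T(\xi(x))\to1 .
\]
Given $\theta>0$, this increment thus lies in $[1-\theta,1+\theta]$ for all $x\in P_\delta$, if $\delta$ and $\eta$ are small enough.

Near the two ends of $P_\delta$ we have $h\ge c$. By (\ref{en}) and $F\to0$, we have $|\xi|\ge c$ there. The signs at the two ends are opposite, because $\xi$ is monotone and is $o(1)$ on a long subinterval of $P_\delta$. Also $T(\infty)-T(c)=O(1)$ as $\eta\to0$. Summing the increments over unit steps, we obtain
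\begin{equation}\label{crit}
|P_\delta(u)|=\big(1+O(\theta)+o(1)\big)\,2T(\infty),\qquad
2T(\infty)=\sqrt2\,\tau\beta_{m_u}b_u^{-1/(2m_u)}F^{-(m_u-1)/(2m_u)} .
\end{equation}

Now let $u\in\cU$ be nondegenerate. Then $\rho_u^2\varphi(s)<1$ for small $s>0$. By Lemmas \ref{l:plat}(b) and \ref{l:up}, $|P_\delta(u)|=O(\log(1/F))$ for small $\delta$.

For small $\delta$ the intervals $P_\delta(u)$, $u\in\cU$, are disjoint. By Lemma \ref{l:prof} their lengths sum to $2L+O(1)$. Only the maximizers with $m_u=m$ contribute to the leading order. Letting $\theta\to0$, we find
\[
2L\sim\sqrt2\,\tau\beta_m\,F(\eta)^{-(m-1)/(2m)}\sum_{u:\,m_u=m}b_u^{-1/(2m)} .
\]
In particular $F$ is slowly varying. In (\ref{taub}), take $\eta=\eps/R$ on the left and $\eta=R\eps$ on the right, and let $R\to\infty$ after $\eps\to0$. This gives $\cN(\eps)\sim F(\eps)$. Theorem \ref{t:2} is proved.\hfill$\blacksquare$

\section{Proof of Corollary \ref{c:1} and an example}\label{s:ex}

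For a standard Gaussian weight, Euler's reflection formula gives $\varphi(s)=1/\cos\pi s$ for $0\le s<1/2$, and $\varphi(s)=\infty$ for $s\ge1/2$. So for every pattern
\[
s_u=\frac1\pi\arccos(\rho_u^2)<\frac12 .
\]

The double cover of the Erd\H os--R\'enyi ensemble has two types, each of mass $1/2$. We have $\Psi(y)=y(1-\log y)+e^{-py}-1$. Equation (\ref{KS}) reads $x=e^{-py}$, $y=e^{-px}$, and $\rho^2=p^2xy$. It is classical \cite{KS} that this system has only the symmetric solution if $p\le e$, and two further solutions $(x,y)$, $(y,x)$ if $p>e$.

The symmetric solution has $\rho e^\rho=p$, so $\rho-1$ has the sign of $p-e$. Thus $|\cU|=1$ for $p\le e$. For $p>e$ the symmetric solution is not a maximizer, and by symmetry $\cU$ consists of the other two. For these, $px$ and $py$ are distinct and have logarithmic mean $1$. Their geometric mean $\rho$ is therefore less than $1$. Theorem \ref{t:1} now gives the stated exponents.

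At $p=e$ we have $u_i=1/e$, $v_i=e^{-1/2}$ and $\xi=e^{1/2}(y-1/e)$. The first three derivatives of $\Psi$ vanish at $1/e$, and the fourth equals $-e^3$. So $m=2$ and $b_u=e/24$. Theorem \ref{t:2} gives
\[
\cN(\eps)\sim\frac{6\tau^4\beta_2^4}{e\,|\log\eps|^4}
\]
for every weight law that it covers. For Gaussian weights $\tau^2=\pi^2/8$.\hfill$\blacksquare$

\medskip
\noindent{\bf Example.} Let $I_+=\{1,\dots,\ell\}$ and $I_-=\{1',\dots,\ell'\}$, and join $i$ to $j'$ when $i\le j$. We claim that for large $p$ the masses can be chosen so that there are exactly $\ell+1$ maximizers, all nondegenerate.

Let $\alpha$ be close to uniform. For each $0\le k\le\ell$ there is exactly one solution $u^{(k)}$ of (\ref{KS}) whose coordinates $1',\dots,k'$ and $k+1,\dots,\ell$ are at least $1/2$. Indeed, the other coordinates are then exponentially small in $p$, and after they are eliminated the equation is a contraction. The Perron eigenvalue of $u^{(k)}$ tends to zero as $p\to\infty$, and
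\[
\cF(u^{(k)})-\cF(u^{(k-1)})=2(\alpha_{k'}-\alpha_k)+o(1).
\]
By the Poincar\'e--Miranda theorem, all these differences vanish for some $\alpha=\alpha(p)$ tending to the uniform vector. The common value of $\cF$ tends to zero.

Now take any sequence of maximizers with $p\to\infty$. Pass to a subsequence along which each $pu_{j'}$ has a limit in $[0,\infty]$. Let $k$ be the largest index with an infinite limit, or $0$ if there is none. Then $u_i\to0$ for $i\le k$ and $u_{j'}\to0$ for $j>k$, so
\[
\Psi=\frac1\ell\Big(\sum_{j\le k}u_{j'}(1-\log u_{j'})+\sum_{i>k}u_i\Big)-1+o(1).
\]
This is at least $-o(1)$ only if all the displayed coordinates tend to $1$. Hence $u=u^{(k)}$ eventually, which proves the claim.

For these graphs without weights, Theorem \ref{t:1} gives $\cN(\eps)\asymp\eps^{2/(\ell+1)}$, the exponent of \cite{KR}. With Gaussian weights, $\gamma$ tends to $1/(\ell+1)$ as $p\to\infty$.

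\end{document}
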